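# Faster Convergence of the Probability Flow ODE Sampler through Error Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest deterministic sampler for diffusion models takes $T$ first-order steps along the probability flow ODE. Li, Wei, Chen and Chi (2023) bounded its discretization error in total variation by $\widetilde O(d^2/T+d^6/T^2)$. Later work reduced this to $\widetilde O(d/T)$, and to $\widetilde O(k/T)$ for the DDIM coefficients on data of intrinsic dimension $k$. We improve these two rates to $\widetilde O(\sqrt{dL}/T)$ and $\widetilde O(\sqrt{kL}/T)$, where $L$ is a moment of the rescaled local Lipschitz constant of the true score. No smoothness is assumed: every target has $L=\widetilde O(k)$ and $k=O(d)$. The samplers, the schedule and the assumptions on the score estimates are unchanged. The gain comes from cancellation between the errors of different steps, which we prove through an energy estimate for the score of the sampler's own law.

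**Keywords:** diffusion models, probability flow ODE, DDIM, non-asymptotic theory, intrinsic dimension

## 1 Introduction

A diffusion model generates data by undoing a noising procedure (Ho et al., 2020; Song et al., 2021b). It involves two processes in $\mathbb R^d$:

1. a forward process $X_0\to X_1\to\cdots\to X_T$, which turns a data point into nearly Gaussian noise;
2. a reverse process $Y_T\to\cdots\to Y_1$, which starts from Gaussian noise and uses learned score functions to keep the law of $Y_t$ close to that of $X_t$.

The reverse process is often taken to be deterministic. For the first-order discretization of the probability flow ODE, Li et al. (2023, Theorem 1) proved that the total variation (TV) distance between the laws of $X_1$ and $Y_1$ is at most of order

$$\frac{d^2\log^4T}{T}+\frac{d^6\log^6T}{T^2}+\sqrt{d\log^3T}\,\varepsilon_{\sf score}+d(\log T)\,\varepsilon_{\sf Jacobi}.\tag{1}$$

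The discretization term has since been made linear in the ambient dimension (Li et al., 2024) or in the intrinsic dimension (Liang et al., 2025; Tang and Yan, 2025). These analyses bound the error of each step and add up the bounds. For the stochastic DDPM sampler, Jiao et al. (2025) obtained the rate $\min\{d,L\sqrt d\}/T$, with $L$ a local Lipschitz constant of the score. This improves on $d/T$ only when $L\ll\sqrt d$.

**This paper.** We show that the errors of the deterministic sampler partly cancel across steps, although no fresh noise is injected.

- *A faster rate.* For the sampler of Li et al. (2023), the discretization error is $\widetilde O(\sqrt{kL+d}/T)\le\widetilde O(\sqrt{dL}/T)$. This improves on $d/T$ whenever $L\ll d$, up to logarithmic factors.
- *Adaptation to low dimension.* With the DDIM coefficients the error is $\widetilde O(\sqrt{kL}/T)$, which improves on $k/T$ whenever $L\ll k$. Neither sampler needs to know $k$ or $L$.
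- *The same stability.* The last two terms of (1) are retained under the same assumptions. The estimated update is not required to be one-to-one.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. For a random variable, $\|X\|_n=(\mathbb E|X|^n)^{1/n}$. The image of a measure $g$ under a map $F$ is $F_\#g$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $c_0,c_1,c_R$ below. The notation $\widetilde O(\cdot)$ also hides powers of $\log T$. Throughout, $T\ge2$ and $n:=2\lceil\log T\rceil$.

## 2 Preliminaries

### 2.1 Diffusion generative models

**The forward process.** Let $X_0\sim p_{\sf data}$ and $X_t=\sqrt{1-\beta_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t$, with independent $W_t\sim\mathcal N(0,I)$. Put

$$\alpha_t=1-\beta_t,\qquad \bar\alpha_t=\prod_{s\le t}\alpha_s,\qquad \lambda_t=\sqrt{\bar\alpha_t/(1-\bar\alpha_t)}.$$

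The law of $X_t$ is $q_t$, and its score is $s_t^\star=\nabla\log q_t$.

**The reverse process.** A deterministic sampler draws $Y_T\sim\mathcal N(0,I)$ and computes each $Y_{t-1}$ from $Y_t$ and an estimate $s_t$ of $s_t^\star$. The law of $Y_t$ is $p_t$.

### 2.2 Two measures of complexity

Let $Z_\lambda=\lambda X_0+W$ with an independent $W\sim\mathcal N(0,I)$, so that $X_t/\sqrt{1-\bar\alpha_t}$ has the law of $Z_{\lambda_t}$. Let $\Sigma_\lambda={\rm Cov}(\lambda X_0\mid Z_\lambda)$.

**Definition 1.** The *effective dimension* $k$ and the *local Lipschitz parameter* $L$ are the smallest numbers in $[1,\infty)$ such that, for all $0<\lambda\le2\lambda_1$,

$$\mathbb E\exp\Big(\frac{\lambda^2|X_0-\mathbb E[X_0\mid Z_\lambda]|^2}{k}\Big)\le2,\qquad \big(\mathbb E\|\Sigma_\lambda\|^n\big)^{1/n}\le L .$$

The name of $L$ comes from the identity $(1-\bar\alpha_t)\nabla s_t^\star=\Sigma_{\lambda_t}-I$. Both parameters are controlled for every target (see Appendix A.1).

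**Proposition 1.** One always has $k\lesssim d$, $L\lesssim d+\log T$ and $L\lesssim k\log T$. If $N_{\rm cov}$ balls of radius $1/(2\lambda_1)$ cover the support of $p_{\sf data}$, then $k\lesssim\log(2N_{\rm cov})$.

Thus $k$ is at most the covering-number intrinsic dimension used in earlier work, up to a logarithmic factor.

## 3 Algorithms and main results

### 3.1 Assumptions and learning rates

We work in the setting of Li et al. (2023).

**Score estimates.**

**Assumption 1.** $\frac1T\sum_{t=1}^T\mathbb E|s_t(X_t)-s_t^\star(X_t)|^2\le\varepsilon_{\sf score}^2$.

**Assumption 2.** Each $s_t$ is $C^1$, and $\frac1T\sum_{t=1}^T\mathbb E\|\nabla s_t(X_t)-\nabla s_t^\star(X_t)\|\le\varepsilon_{\sf Jacobi}$.

**Target data distributions.** For an arbitrary constant $c_R\ge2$,

$$|X_0|\le T^{c_R}\ \text{almost surely},\qquad d\le T^{c_R}.\tag{2}$$

The second condition is no restriction for the sampler of Li et al. (2023), because our bound for it is trivial when $d>T^2$.

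**Learning rate schedule.** For constants $c_0\geq 1$ and $c_1\ge4(c_0+c_R+1)$, set

$$h=\frac{c_1\log T}{T},\qquad\beta_1=T^{-c_0},\qquad\beta_t=h\min\{\beta_1(1+h)^t,1\}\quad(t\ge2).\tag{3}$$

### 3.2 Deterministic samplers

We study the update

$$Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)\big),\qquad t=T,\dots,2,\tag{4}$$

with two choices of coefficients, indexed by $\iota\in\{0,1\}$:

- $\iota=1$: $\eta_t=(1-\alpha_t)/2$, the sampler of Li et al. (2023);
- $\iota=0$: $\eta_t=1-\bar\alpha_t-\sqrt{(1-\bar\alpha_t)(\alpha_t-\bar\alpha_t)}$, the DDIM sampler of Song et al. (2021a).

**Theorem 1.** *Under (2) and Assumptions 1 and 2, the sampler (4) with schedule (3) satisfies*

$${\sf TV}(q_1,p_1)\lesssim\frac{\sqrt{kL+\iota d}\,\log^{7/2}T}{T}+\sqrt{d\log^3T}\,\varepsilon_{\sf score}+d(\log T)\,\varepsilon_{\sf Jacobi}.\tag{5}$$

*With exact scores, the first term also bounds the Hellinger distance between $q_1$ and $p_1$.*

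**Iteration complexity.** With exact scores, accuracy $\varepsilon$ is reached after $\widetilde O(\sqrt{dL}/\varepsilon)$ steps, or $\widetilde O(\sqrt{kL}/\varepsilon)$ steps for DDIM. By Proposition 1, the first term of (5) is always $O(d\log^4T/T)$. Hence Theorem 1 contains (1).

**Examples.**

- If the scores are $L_0$-Lipschitz at all noise levels, then $L\le1+L_0$. The error is $\widetilde O(\sqrt{d(1+L_0)}/T)$.
- If $p_{\sf data}$ is log-concave, the Brascamp–Lieb inequality gives $\Sigma_\lambda\preceq I$. The error is $\widetilde O(\sqrt d/T)$, and $\widetilde O(\sqrt k/T)$ for DDIM.
- Suppose that, in some unknown orthonormal basis, $X_0$ consists of independent blocks of dimension at most $b$, with arbitrary laws. Then $\Sigma_\lambda$ is block diagonal, so $L\lesssim d^{1/n}(b+\log T)\lesssim b+\log T$. The error is $\widetilde O(\sqrt{db}/T)$.

**Stability.** The score and Jacobian terms in (5) are exactly those of (1). Li et al. (2023) give an example showing that Assumption 1 alone does not suffice in TV.

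**Comparisons to previous works.** The table lists iteration complexities with exact scores, without logarithmic factors.

| Work | Sampler | Steps |
|---|---|---|
| Li et al. (2023) | (4), $\iota=1$ | $d^2/\varepsilon+d^3/\sqrt\varepsilon$ |
| Li et al. (2024) | (4), $\iota=1$ | $d/\varepsilon+d^2$ |
| Liang et al. (2025); Tang and Yan (2025) | (4), $\iota=0$ | $k/\varepsilon$ |
| Chen et al. (2023a) | ODE with Langevin corrector | $L^2\sqrt d/\varepsilon$ |
| Jiao et al. (2025) | DDPM | $\min\{d,L\sqrt d\}/\varepsilon$ |
| **Theorem 1** | (4), $\iota=1$ | $\sqrt{kL+d}/\varepsilon$ |
| **Theorem 1** | (4), $\iota=0$ | $\sqrt{kL}/\varepsilon$ |

The meaning of $L$ varies. It is a uniform bound in Chen et al. (2023a) and a quantile in Jiao et al. (2025). Our moment condition lies between the two. For independent blocks of size $\sqrt d$, the earlier rows give no better than $d/\varepsilon$, whereas Theorem 1 gives $d^{3/4}/\varepsilon$. When $L$ and $k$ are both of order $d$, Theorem 1 only matches the known rate.

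## 4 Other related works

**Convergence theory for diffusion models.** Chen et al. (2023b) gave an early non-asymptotic analysis of DDIM-type samplers. For stochastic samplers, nearly linear dimension dependence is due to Benton et al. (2024), and the rate $d/T$ to Li and Yan (2024). Non-uniform Lipschitz conditions were used by Jiao and Li (2024).

**Other samplers.** Higher-order solvers improve the dependence on $\varepsilon$ (Li et al., 2025). The quantity $\sqrt{dL}$ appears in Chen et al. (2026) as a complexity bound for a high-accuracy stochastic method based on rejection sampling. Xun and Price (2026) proved a worst-case lower bound of $\widetilde\Omega(\sqrt d)$ score queries. Wang and Zhang (2026) attain it with a different stochastic algorithm, given sufficiently accurate scores. These upper bounds do not apply to the update (4).

**Tools.** The covariance identity in Appendix A.3 comes from stochastic localization (Eldan, 2020). Benton et al. (2024) and Li et al. (2024) used it for diffusion samplers. We differentiate it in the manner of a reverse Poincaré inequality. The entropy calculation in Step 2 is the usual one for transport equations (see, e.g., Albergo et al., 2023). Lemma 5 adapts the maximal-function inequality of Hajłasz (1996), using the heat semigroup as in Stein and Strömberg (1983). Injectivity of an Euler step on a large set is also used by Zhou et al. (2026), with a different proof.

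## 5 Analysis

We track the difference $w$ between the true score and the score of the sampler's law. One step changes the relative entropy through an inner product of $w$ with the local velocity error. That error can be large in directions where the posterior covariance is large. The update expands these same directions, and this damps $w$ along them. An energy estimate makes the damping quantitative.

### 5.1 Preliminary facts

Let $\Delta=\sqrt{kL+\iota d}\,\log^{7/2}T/T$. We may assume that $\Delta$ is below a small constant, since otherwise the theorem is trivial. In particular, $T$ is large.

**Properties of the posterior.** Let $f_t$ be the density of $Z_{\lambda_t}$. Fix $t$ and $z$, and write $\langle\cdot\rangle$ for the expectation over $X_0$ given $Z_{\lambda_t}=z$. Set

$$W=z-\lambda_tX_0,\quad m=\langle W\rangle,\quad\xi=W-m,\quad\Sigma=\langle\xi\xi^\top\rangle,$$
$$Q=W^\top\xi-{\rm tr}\,\Sigma,\qquad N=\langle\xi Q\rangle=\langle\xi|\xi|^2\rangle+\Sigma m.$$

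Differentiation in $z$ obeys $\nabla\langle\Psi\rangle=\langle\nabla\Psi\rangle-\langle\Psi\xi\rangle$. Consequently,

$$\nabla\log f_t=-m,\quad\nabla m=I-\Sigma,\quad\nabla\xi=\Sigma,\quad\nabla(\Sigma a)=-\langle(a^\top\xi)\xi\xi^\top\rangle\tag{6}$$

for each fixed vector $a$. We use the local norms $|a|_\pm=|(I+\Sigma)^{\pm1/2}a|$, which satisfy

$$|a^\top b|\le|a|_+|b|_-,\qquad|a|_+\le(1+\|\Sigma\|)|a|_-,\qquad|\langle\xi\Psi\rangle|_-\le\langle|\Psi|^2\rangle^{1/2}.\tag{7}$$

**Properties of the learning rates.** Let $\rho_t=\lambda_{t-1}/\lambda_t-1$ for $t\ge2$, and $\rho_1=\rho_2$. Appendix A.2 shows that

$$h/4\le\rho_t\le4h,\qquad|\rho_t-\rho_{t-1}|\lesssim h^2,\qquad{\sf KL}(q_T\|p_T)\le T^{-2}.\tag{8}$$

**One step of the sampler.** For $\sigma\ge\kappa\ge0$, define

$$F(z)=z+\sigma(z-m)+\kappa m,\qquad J=\nabla F=(1+\kappa)I+(\sigma-\kappa)\Sigma\succeq I.$$

Then $F$ is a diffeomorphism with a 1-Lipschitz inverse. In the coordinates $Y_t/\sqrt{1-\bar\alpha_t}$, the update (4) with exact scores is the map $F_t$ given by

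$$\sigma=\rho_t,\qquad\kappa=\kappa_t:=\frac{\iota\rho_t^2}{2(1+\rho_t)}.$$

A prime marks a quantity at noise parameter $(1+\sigma)\lambda_t$ and at the point $F(z)$. Let

$$\nu=\langle\xi\rangle',\qquad\ell(z)=\log\frac{f'(F(z))\det J}{f_t(z)},$$

so that $\int e^\ell f_t=1$. For each value of $X_0$,

$$W'=W+\sigma\xi+\kappa m,\qquad m'=(1+\kappa)m+(1+\sigma)\nu,\qquad\xi'=(1+\sigma)(\xi-\nu).\tag{9}$$

Up to a term not depending on $X_0$, the difference $\frac12(|W|^2-|W+\sigma\xi+y|^2)$ equals

$$\zeta_{\sigma,y}:=-\sigma Q-\tfrac12\sigma^2|\xi|^2-(1+\sigma)y^\top\xi.$$

Hence $\langle\cdot\rangle'$ is $\langle\cdot\rangle$ reweighted by $e^{\zeta_{\sigma,\kappa m}}$, and

$$\ell=\log\langle e^{\zeta_{\sigma,\kappa m}}\rangle-\sigma\,{\rm tr}\,\Sigma-(\kappa+\kappa^2/2)|m|^2+\log\det J.\tag{10}$$

**Typical points.** Let $\delta=T^{-C_0}$ for a large constant $C_0$. For $C_1$ large in terms of $C_0$, put

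$$K=C_1k\log T,\qquad B=C_1\sqrt{kL}\log^{3/2}T,\qquad E=\{X_0:|\xi|^2\le K,\ |Q|\le B\}.$$

Then $L+\sqrt{LK}\lesssim B$ and $nhB\lesssim\Delta$. Let $\mathcal G_t$ be the set of $z$ such that:

- (G1) $\|\Sigma\|\le C_1L$ and $|m|^2\le C_1d\log T$;
- (G2) $\langle1_{E^c}\rangle\le\delta^3$ and $\langle e^{-4\rho_tQ}\rangle\le1/\delta$;
- (G3) $|\langle\xi\,(\xi^\top A\xi)\rangle|_-\le C_2L\|A\|_{\rm F}$ for every matrix $A$.

**Lemma 1.** For suitable constants $C_1,C_2$, we have $f_t(\mathcal G_t^c)\lesssim\delta$.

Define $\omega^2=\langle Q^2\rangle+\|\Sigma\|_{\rm F}^2+K$. On $\mathcal G_t$ we have ${\rm tr}\,\Sigma\le2K$ and $\omega\lesssim B$. On average, $\omega$ is much smaller.

**Lemma 2.** $\displaystyle\sum_{t=2}^Th\int\omega^2f_t\lesssim k\log^2T$ and $\displaystyle\sum_{t=2}^Th\int|m|_+^2f_t\lesssim d\log^2T$.

We call a quantity *negligible* if it is $O(T^{-10})$. By (2), the quantities $\xi,m,\Sigma,Q,\nu,\nabla\ell$ are bounded by $T^C(1+|z|)$ when $\sigma\le1$, with $C$ independent of $C_0$. Take a polynomial of fixed degree in such bounds and integrate it against $f_t$ over a set of probability $O(\delta)$. By Cauchy–Schwarz, the result is negligible once $C_0$ is large.

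### 5.2 Analysis for the sampler based on probability flow ODE (Theorem 1)

**Preparation.** We need two local estimates, proved in Appendix B.

**Lemma 3.** Let $z\in\mathcal G_t$, $0\le\sigma\le\rho_t$ and $0\le\kappa\le\iota\sigma^2/(2+2\sigma)$. Then $|\ell|\le1$ and $|\nu|_-\lesssim h\omega$. If $\kappa=0$, then also $|\nabla\ell|_-\lesssim h\omega$.

This bound on $\nabla\ell$ is too large to sum over the steps. The next lemma removes a telescoping part from it.

**Lemma 4.** There are vector fields $V_t$, vanishing outside $\mathcal G_t$, with $|V_t|_-\lesssim h\omega$ and the following property. For the step $F_t$, the remainder

$$S_t:=\nabla\ell-J\,(V_{t-1}\circ F_t)+V_t$$

satisfies $|S_t|_-\lesssim h^2(L\omega+\iota|m|_+)$ on $\mathcal G_t\cap F_t^{-1}(\mathcal G_{t-1})$.

Since $\ell\ge-1$ on $\mathcal G_t$, the complement of this last set has $f_t$-probability $O(\delta)$.

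We next define a truncated version of the sampler. Start with $g_T=f_T$, and set

$$\bar g_{t-1}=(F_t)_\#g_t,\qquad\theta=\Big[1+\Big(\frac{\bar g_{t-1}}{25f_{t-1}}\Big)^n\Big]^{-1},\qquad g_{t-1}=\theta^{1/n}\bar g_{t-1}.$$

The $g_t$ are smooth positive sub-probability densities with $g_t\le25f_t$. The discarded masses $a_t=\int(\bar g_{t-1}-g_{t-1})$ sum to at most 1.

**Step 1: bounding the energy of the relative score.** Let $w_t=\nabla\log(f_t/g_t)$ and $\bar w_t=\nabla\log(f_t/\bar g_t)$. The chain rule gives

$$J\,(\bar w_{t-1}\circ F_t)=w_t+\nabla\ell,\qquad w_{t-1}=\theta\bar w_{t-1},\qquad w_T=0.$$

Since $J\succeq I$ and the inverse maps are 1-Lipschitz, $|w_t|\le T^C(1+|z|)$ as well. Put $x=w_t-V_t$ and $\bar x=(\bar w_{t-1}-V_{t-1})\circ F_t$. Then $J\bar x=x+S_t$.

On $\mathcal G_t$ we have $\rho_t\|\Sigma\|\le1$ and $J\succeq I+\rho_t\Sigma/2$, so $J^{-2}\preceq I-\rho_t\Sigma/3$. Therefore

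$$|\bar x|^2\le|x|^2+2|x|_+|S_t|_-+2|S_t|^2-\frac{\rho_t}6x^\top\Sigma x.$$

Use $2|x|_+|S_t|_-\le|x|_+^2/T+T|S_t|_-^2$ and $|S_t|^2\lesssim L|S_t|_-^2\le T|S_t|_-^2$. For large $T$ this gives

$$|\bar x|^2+\frac h{48}x^\top\Sigma x\le\Big(1+\frac1T\Big)|x|^2+CT|S_t|_-^2.\tag{11}$$

For the truncation, convexity yields

$$|w_{t-1}-V_{t-1}|^2\le|\bar w_{t-1}-V_{t-1}|^2+(1-\theta)|V_{t-1}|^2.\tag{12}$$

We have $|V_t|^2\lesssim Lh^2B^2$. Also $1-\theta\le n(1-\theta^{1/n})$, so $\int(1-\theta)g_{t-1}\le na_t$.

Integrate (11) against $g_t$ and (12) against $g_{t-1}\le\bar g_{t-1}$, and iterate over $t$. Atypical points contribute negligibly, and $(1+1/T)^T\le e$. By Lemmas 2 and 4, the initial energy and all the source terms together are at most a constant times

$$nLh^2B^2+Th^3(kL^2+\iota d)\log^2T\ \lesssim\ \mathcal E:=h^2(kL^2+\iota d)\log^4T.$$

Thus both $\max_t\int|x|^2g_t$ and $\sum_th\int x^\top\Sigma x\,g_t$ are $O(\mathcal E)$. Since $|V_t|_+\lesssim hL\omega$, we conclude that

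$$\max_t\int|w_t|^2g_t\lesssim\mathcal E,\qquad\sum_{t=2}^Th\int|w_t|_+^2g_t\lesssim\mathcal E\log T.\tag{13}$$

**Step 2: bounding the relative entropy.** Let $\Phi(r)=r\log r-r+1$ and $D_t=\int\Phi(g_t/f_t)f_t$. Since $\Phi''\ge1/25$ on $(0,25]$,

$$\int(g_t-f_t)^2/f_t\le50D_t.\tag{14}$$

Transport by $F_t$ changes the entropy by exactly $-\int\ell g_t$.

Truncation replaces a ratio $r$ by $\tilde r=r(1+(r/25)^n)^{-1/n}$, and

$$\Phi(\tilde r)-\Phi(r)+r-\tilde r=\int_{\tilde r}^r(1-\log s)\,ds\le2(3/25)^n\le2T^{-4}.$$

Indeed, for $r\ge3$ we have $\tilde r\ge e$. For $r<3$ we have $r-\tilde r\le r(3/25)^n$ and $\tilde r\ge r/2$. Hence

$$D_{t-1}+a_t\le D_t-\int\ell g_t+2T^{-4}.\tag{15}$$

To bound $\int\ell g_t$, we move $(\sigma,\kappa)$ from $(0,0)$, where $\ell=0$, to $(\rho_t,0)$ and then to $(\rho_t,\kappa_t)$.

*The first segment.* As $\sigma$ varies, the density of $Z_{(1+\sigma)\lambda_t}$ obeys the continuity equation whose velocity is the conditional mean of $\lambda_tX_0$. At $F(z)$ this velocity is $z-m-\nu$, whereas $\partial_\sigma F=z-m$. The pulled-back density therefore satisfies

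$$\partial_\sigma(e^\ell f_t)={\rm div}(e^\ell f_tJ^{-1}\nu).$$

Integration by parts, justified by the Gaussian decay of $g_t$, gives

$$-\int(\partial_\sigma\ell)\,g_t=-\int(w_t+\nabla\ell)^\top J^{-1}\nu\;g_t.$$

The matrix $J$ commutes with $\Sigma$. By (7) and Lemma 3, on $\mathcal G_t$ the factor multiplying $g_t$ is $O\big((|w_t|_++hL\omega)h\omega\big)$. Integrate over $\sigma$ and sum over $t$. By Cauchy–Schwarz, (13) and Lemma 2, the total is at most a constant times

$$h\sqrt{\mathcal E\log T}\sqrt{k\log^2T}+h^2Lk\log^2T\lesssim\Delta^2,$$

where we used $k\lesssim d$.

*The second segment.* This is present only when $\iota=1$. By (6), (9) and Lemma 3, on $\mathcal G_t$,

$$\partial_\kappa\ell=-m^\top m'+{\rm tr}\big(J^{-1}(I-\Sigma)\big)=d-\langle|W|^2\rangle+O\big(h(d+|m|_+^2+\omega^2)\big).$$

Since $\kappa_t\lesssim h^2$, the error terms contribute $O(h^2d\log^2T)$ in total. Under $f_t$, the main term has mean zero and variance at most $2d$. By (14), its integral against $g_t$ is $O(\sqrt{dD_t})$.

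Summing (15) now gives, with $D=\max_tD_t$,

$$D+\sum_ta_t\lesssim\Delta^2+\iota Th^2\sqrt{dD}\lesssim\Delta^2+\Delta\sqrt D.$$

It follows that

$$D+\sum_ta_t\lesssim\Delta^2.\tag{16}$$

**Step 3: accounting for score errors.** With estimated scores, the rescaled update is $\widehat F_t=F_t+u$, where

$$u(z)=(\rho_t-\kappa_t)\sqrt{1-\bar\alpha_t}\;(s_t-s_t^\star)\big(\sqrt{1-\bar\alpha_t}\,z\big).$$

Define

$$e_t=\sqrt{d\log T}\Big(\int|u|^2f_t\Big)^{1/2}+d\int\|\nabla u\|f_t.$$

Assumptions 1 and 2 and (8) give

$$\sum_te_t\lesssim\sqrt{d\log^3T}\,\varepsilon_{\sf score}+d(\log T)\,\varepsilon_{\sf Jacobi}.\tag{17}$$

The next lemma provides a large set on which $\widehat F_t$ is one-to-one.

**Lemma 5.** Let $u$ be $C^1$ and $H\ge\sqrt d$. There is a Borel set $\mathcal D$ on which $|u|\le1$ and $|u(x)-u(y)|<|x-y|$ for all $x\ne y$, and

$$f_t\big(\{|m|\le H\}\setminus\mathcal D\big)\lesssim\int\big(H|u|+\sqrt d\,\|\nabla u\|\big)f_t.$$

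Take $H^2=C_1d\log T$, and set

$$\tau=(1+|m'|)|u|+d\|\nabla u\|,\qquad\mathcal A=\mathcal D\cap\mathcal G_t\cap\{\tau\le1/2\}.$$

Since $\ell\ge-1$ on $\mathcal G_t$, we have $\int_{\mathcal G_t}|m'|^2f_t\le ed$. Hence $\int_{\mathcal G_t}\tau f_t\lesssim e_t$ and $f_t(\mathcal A^c)\lesssim e_t+\delta$.

For $s\in[0,1]$, the map $F^s=F_t+su$ is one-to-one on $\mathcal A$, because $F_t$ does not decrease distances. From $\nabla^2\log f_{t-1}\succeq-I$ and $\|J^{-1}\|\le1$ we get

$$f_{t-1}(F^s)\det\nabla F^s\ge(1-\tau)e^\ell f_t\qquad\text{on }\mathcal A.\tag{18}$$

Let $r=g_{t-1}/f_{t-1}$. By (13) and Proposition 1,

$$\int|\nabla r|^2f_{t-1}\lesssim\mathcal E\lesssim L\Delta^2/\log T\lesssim d.$$

Cauchy–Schwarz, the change of variables (18) and $\ell\le1$ then give

$$\int_{\mathcal A}|r(\widehat F_t)-r(F_t)|\,e^\ell f_t\le\int_0^1\!\!\int_{\mathcal A}|\nabla r(F^s)|\,|u|\,e^\ell f_t\,ds\lesssim e_t.\tag{19}$$

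Write ${\sf def}(\mu_1,\mu_2)=(\mu_1-\mu_2)_+(\mathbb R^d)$. This quantity obeys the triangle inequality and does not increase when both measures are pushed forward by the same map. Changing variables on $\mathcal A$,

$${\sf def}\big(g_{t-1},(\widehat F_t)_\#g_t\big)\le\int g_{t-1}-\int_{\mathcal A}\min\big\{g_t,\ g_{t-1}(\widehat F_t)\det\nabla\widehat F_t\big\}.$$

The function $g^-=r(F_t)e^\ell f_t$ has the same integral as $g_{t-1}$, and $g^-\le g_t\le25f_t$. By (18), the minimum above is at least

$$(1-\tau)g^--|r(\widehat F_t)-r(F_t)|\,e^\ell f_t.$$

Together with (19), this proves

$${\sf def}\big(g_{t-1},(\widehat F_t)_\#g_t\big)\lesssim e_t+\delta.\tag{20}$$

**Step 4: combining the bounds.** Let $\widehat g_t$ be the law of $Y_t/\sqrt{1-\bar\alpha_t}$. Iterating (20) and using (8) gives ${\sf def}(g_1,\widehat g_1)\lesssim1/T+\sum_te_t$. By (14) and (16), ${\sf def}(f_1,g_1)\lesssim\Delta$. Since ${\sf TV}(q_1,p_1)={\sf def}(f_1,\widehat g_1)$, the bound (5) follows from (17).

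With exact scores, let $g^\star$ be the image of $f_T$ under $F_2\circ\cdots\circ F_T$. Then $g^\star\ge g_1$, so $\int(\sqrt{g^\star}-\sqrt{g_1})^2\le\sum_ta_t$. The Hellinger bound follows from (8), (14), (16) and the triangle inequality. ∎

## 6 Discussion

The first-order deterministic samplers converge at rates $\sqrt{kL+d}/T$ and $\sqrt{kL}/T$, up to logarithmic factors. A rate linear in the dimension can therefore occur only if the local Lipschitz parameter is itself nearly as large as the dimension.

Several questions remain open. We have not proved a matching lower bound in $L$, and we do not improve the worst case $L\asymp d$. Lemma 4 uses the slow variation of the schedule in (8), and it would be useful to know how much of this is necessary.

## A Proofs of the preliminary facts

### A.1 Proof of Proposition 1

Let $x=\lambda X_0$, and let $R=x-\hat x(Z_\lambda)$ be the error of any estimator. Then $x-\mathbb E[x\mid Z_\lambda]=R-\mathbb E[R\mid Z_\lambda]$. By Jensen's inequality, for $a>0$,

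$$\mathbb Ee^{|x-\mathbb E[x\mid Z_\lambda]|^2/a}\le\mathbb Ee^{4|R|^2/a},\qquad\|\Sigma_\lambda\|\le\mathbb E[|R|^2\mid Z_\lambda].$$

The choice $\hat x=Z_\lambda$ gives $k\lesssim d$ and $L\lesssim d+n$. The conditional mean gives $L\lesssim nk$.

For the covering bound, scale the centers by $\lambda$. Let $\hat x$ be the center nearest to $Z_\lambda$, and let $x^*$ be a center within distance 1 of $x$. The inequality $|Z_\lambda-\hat x|\le|Z_\lambda-x^*|$ implies $|R|\le3+2\max_j|u_j^\top W|$, where the $u_j$ are the unit vectors from $x^*$ to the other centers. A Gaussian union bound, conditionally on $x$, finishes the proof. ∎

### A.2 Proof of the properties (8)

Let $b_t=\min\{\beta_1(1+h)^t,1\}$ and $A_t=\sum_{s\le t}\beta_s$. Since $\beta_s\ge b_{s+1}-b_s$ for $s\ge2$, we have $A_t\ge b_t/2$. Summing a geometric series gives $A_t\le\beta_1(1+h)^{t+1}$. Also

$$\tfrac12\min\{A_t,1\}\le1-\bar\alpha_t\le\min\{A_t,1\}.$$

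Hence $h_t:=\beta_t/(1-\bar\alpha_t)$ lies in $[h/2,4h]$ for $t\ge2$. For $t\ge3$, its numerator and denominator each change by a factor $1+O(h)$ from $t-1$ to $t$. The first two claims follow from $1+\rho_t=(1-h_t)^{-1/2}$.

For $t\ge T/2$ we have $\beta_t=h$, so $\bar\alpha_T\le T^{-c_1/2}$. Convexity of the KL divergence gives ${\sf KL}(q_T\|p_T)\le\frac12(\bar\alpha_TT^{2c_R}+d\bar\alpha_T^2)\le T^{-2}$. ∎

### A.3 Proof of Lemma 1

**Conditions (G1) and (G2).** Given $X_0$, the vector $W$ is standard Gaussian. By (6), $Q=W^\top\xi-{\rm div}\,\xi$ and $\nabla Q=(I+\Sigma)\xi+N$. Gaussian integration by parts gives, for even $j$,

$$\mathbb EQ^j=(j-1)\,\mathbb E\big[Q^{j-2}\big(\xi^\top(I+\Sigma)\xi+\xi^\top N\big)\big].\tag{21}$$

Let $\Gamma=(1+\|\Sigma\|)^{1/2}|\xi|$, so that $\|\Gamma\|_n^2\lesssim nkL$. Since $|\xi^\top N|\le\Gamma\langle Q^2\rangle^{1/2}$, Hölder's inequality gives

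$$\|Q\|_n^2\le n\big(\|\Gamma\|_n^2+\|\Gamma\|_n\|Q\|_n\big).$$

Thus $\|Q\|_n\lesssim n^{3/2}\sqrt{kL}$. By Markov's inequality for $n$-th moments, with $C_1$ large, the failure of (G1) and the event $E^c$ each have probability at most $\delta^6$. Hence $\langle1_{E^c}\rangle\le\delta^3$ except with probability $\delta^3$.

Take $\sigma=8\rho_t$ and $\kappa=0$. Where (G1) and the last bound hold, we have $\sigma\|\Sigma\|_{\rm F}\le1$. Combining (10), $\int e^\ell f_t=1$ and $\log\det(I+\sigma\Sigma)\ge\sigma\,{\rm tr}\,\Sigma-\sigma^2\|\Sigma\|_{\rm F}^2/2$ yields

$$\mathbb E\big[e^{-\sigma Q-\sigma^2|\xi|^2/2}\,1\{\sigma\|\Sigma\|_{\rm F}\le1\}\big]\le\sqrt e.$$

Also $\mathbb Ee^{\sigma^2|\xi|^2/2}\le2$, because $\sigma^2k\le1$. Cauchy–Schwarz gives $\mathbb E[e^{-4\rho_tQ}1\{\sigma\|\Sigma\|_{\rm F}\le1\}]\le2$. Markov's inequality now gives the second part of (G2).

**Condition (G3).** Let $x=\lambda_tX_0$ and $Z^{(r)}=x+\mathsf B_{1-r}$, where $\mathsf B$ is an independent Brownian motion. Put $\Sigma^{(r)}={\rm Cov}(x\mid Z^{(r)})/(1-r)$. For $r\le s:=1/(2L)$, this has the law of $\Sigma_\lambda$ for some $\lambda\le2\lambda_1$. Write $\mathbb E_z$ for expectation given $Z^{(0)}=z$.

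We use the stochastic localization identity (Eldan, 2020). If $x$ is bounded, $G\sim\mathcal N(0,I)$ is independent of $x$, and $C_\gamma={\rm Cov}(x\mid\sqrt\gamma x+G)$, then $\frac d{d\gamma}\mathbb EC_\gamma=-\mathbb EC_\gamma^2$. Given $Z^{(0)}=z$, the variable $Z^{(r)}$ is equivalent to such an observation with $\gamma=r/(1-r)$. Therefore

$$\Sigma(z)=(1-s)\,\mathbb E_z\Sigma^{(s)}+\int_0^s\mathbb E_z\big[(\Sigma^{(r)})^2\big]dr,\qquad\mathbb E_z\Sigma^{(r)}\preceq2\Sigma(z).\tag{22}$$

For a bounded vector function $\Psi$ of $Z^{(r)}$, Bayes' rule gives $\nabla_z\mathbb E_z\Psi={\rm Cov}_z(\Psi,Z^{(r)})/r$. Under (G1),

$${\rm Cov}_z(Z^{(r)})=r(1-r)I+r^2\Sigma\preceq CrI.$$

Bessel's inequality then gives $\|\nabla_z\mathbb E_z\Psi\|_{\rm F}^2\lesssim\mathbb E_z|\Psi|^2/r$.

Let $\pi_r(z)=\mathbb P_z(\|\Sigma^{(r)}\|>C_1L)$. For a fixed vector $a$ and $j=1,2$, (22) implies

$$\mathbb E_z|(\Sigma^{(r)})^ja|^2\lesssim L^{2j-1}a^\top\Sigma a+T^C\pi_r|a|^2.$$

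Multiply the identity in (22) by $a$ and differentiate in $z$. The singularity $r^{-1/2}$ is integrable, and we obtain

$$\|\nabla(\Sigma a)\|_{\rm F}\lesssim L\sqrt{a^\top\Sigma a}+T^C|a|\Big(\sqrt{\pi_s}+\int_0^s\sqrt{\pi_r/r}\,dr\Big).$$

The last bracket has mean $O(\delta^3)$, so it is at most $\delta$ except with probability $O(\delta)$. In that case $\|\nabla(\Sigma a)\|_{\rm F}\lesssim L|a|_+$ for all $a$. By (6) and duality, this is (G3). ∎

### A.4 Proof of Lemma 2

Given $X_t$, the variable $X_{t-1}$ is equivalent to an observation $\sqrt\gamma\,\lambda_tX_0+G$, with $\gamma=(1+\rho_t)^2-1\asymp h$. The optimal estimator does at least as well as the best affine one, so

$$\frac{\mathbb E\,{\rm tr}\,\Sigma_{\lambda_{t-1}}}{1+\gamma}\le\mathbb E\,{\rm tr}\,\Sigma_{\lambda_t}-\gamma\,\mathbb E\,{\rm tr}\big[\Sigma_{\lambda_t}^2(I+\gamma\Sigma_{\lambda_t})^{-1}\big].$$

We have $\mathbb E\,{\rm tr}\,\Sigma_\lambda\le k$, and $\gamma\|\Sigma\|\le1$ on $\mathcal G_t$. Summing over $t$ gives $\sum_th\int\|\Sigma\|_{\rm F}^2f_t\lesssim k\log T$. By (21) with $j=2$, $\mathbb EQ^2=\mathbb E[{\rm tr}\,\Sigma+\|\Sigma\|_{\rm F}^2]$. This proves the first claim.

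Given $z$, the variable $m^\top\xi$ differs from $|W|^2-Q$ by a constant. Hence $m^\top\Sigma m\le2\langle(|W|^2-d)^2\rangle+2\langle Q^2\rangle$. With $\mathbb E|m|^2\le d$ and $k\lesssim d$, the second claim follows. ∎

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma 3

Fix $z\in\mathcal G_t$. Let $A\subset E$ have posterior mass $1-O(\delta)$. For a complex function $\zeta$ with $|\zeta|\le1/10$ on $A$, define

$$M_A(\zeta)=\frac{\langle\xi e^\zeta1_A\rangle}{\langle e^\zeta1_A\rangle}.$$

The denominator has modulus at least $1/2$. Removing mass $O(\delta)$ from $A$ changes $M_A$ negligibly, and $M_A(0)$ is negligible.

The normalized weights depend on $\zeta$ in a Lipschitz way in posterior $L^2$. So (7) gives

$$|M_A(\zeta_{\sigma,y})-M_A(\zeta_{\tilde\sigma,0})|_-\lesssim|\sigma-\tilde\sigma|\,\omega+\langle|y^\top\xi|^21_E\rangle^{1/2},\tag{23}$$

provided $|\sigma|,|\tilde\sigma|\le K^{-1/2}$ and both exponents have modulus at most $1/10$ on $A$. The last term is at most $|y|_+$. For $y=\kappa m$ it is also $O(h\omega)$, because $|m^\top\xi|\le|Q|+3K$ on $E$.

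Now let $(\sigma,\kappa)$ be as in the lemma, and put $\zeta=\zeta_{\sigma,\kappa m}$. On $E$ we have $|\zeta|\le1/10$. Substituting $m^\top\xi=Q-|\xi|^2+{\rm tr}\,\Sigma$ shows that $\zeta\le-bQ$ everywhere, where $b=\sigma+(1+\sigma)\kappa\le2\rho_t$. By Cauchy–Schwarz, Jensen's inequality and (G2),

$$\langle e^\zeta1_{E^c}\rangle\le\delta.\tag{24}$$

Thus $\nu=M_E(\zeta)$ up to a negligible error, and (23) with $\tilde\sigma=0$ gives $|\nu|_-\lesssim h\omega$.

The first term of (10) has modulus at most $1/5$. The remaining terms sum to $O(h^2B^2+\iota h^2d\log T)$. Hence $|\ell|\le1$.

Finally, (6) gives $\nabla\ell=m-Jm'-(\sigma-\kappa)\langle\xi\,(\xi^\top J^{-1}\xi)\rangle$. Put $\bar\sigma=(\sigma-\kappa)/(1+\kappa)$ and substitute (9):

$$\nabla\ell=-\bar\sigma N-(1+\sigma)J\nu+\bar\sigma^2\big\langle\xi\,\big(\xi^\top\Sigma(I+\bar\sigma\Sigma)^{-1}\xi\big)\big\rangle-(2\kappa+\kappa^2)(I+\bar\sigma\Sigma)m.$$

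Here $|N|_-\le\omega$, $|\bar\sigma-\sigma|\lesssim h^2$ and $\|(1+\sigma)J-I\|\lesssim hL$. Applying (G3) to the third term, we find

$$|\nabla\ell+\sigma N+\nu|_-\lesssim h^2L\omega+\kappa|m|.\tag{25}$$

Since $hL\lesssim1$, the last claim follows. ∎

### B.2 Proof of Lemma 4

**The corrector.** Let $\mathsf b_j$ and $\mathsf b_j(\cdot)$ be the Bernoulli numbers and polynomials, with $\mathsf b_1=-1/2$. For an analytic function $\phi$, set

$$\mathcal P\phi=\sum_{j=1}^n\frac{\mathsf b_j}{j!}\phi^{(j)}(0).$$

This functional vanishes on constants. The Euler–Maclaurin formula reads

$$\phi^{(1)}(0)-\phi(1)+\phi(0)=\mathcal P[\phi(1+\cdot)]-\mathcal P\phi-\int_0^1\frac{\mathsf b_n(s)}{n!}\phi^{(n+1)}(s)\,ds.\tag{26}$$

Recall that $|\mathsf b_j|/j!\le2^{-j}$, and that $|\mathsf b_n(s)|/n!\le4(2\pi)^{-n}$ on $[0,1]$. Cauchy's estimates give, in any norm,

$$|\mathcal P\phi|\le\frac1n\sup_{|s|\le n}|\phi(s)|.\tag{27}$$

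They also bound the integral in (26) by $4(2\pi)^{-n}\sup_{|s|\le2n}|\phi(s)|$.

Write $\rho=\rho_t$. For $z\in\mathcal G_t$, define

$$\phi(s)=M_E(\zeta_{s\rho,0}),\qquad V_t(z)=\mathcal P\phi.$$

Since $nhB\lesssim\Delta$, the exponent is small on $E$ for complex $|s|\le2n$, so $\phi$ is analytic there. By (23), $|\phi|_-\lesssim nh\omega$ on this disc. Then (27) gives $|V_t|_-\lesssim h\omega$.

Let $\mathcal R=h^2(L\omega+\iota|m|_+)$. Up to negligible errors, $\phi(0)=0$ and $\phi^{(1)}(0)=-\rho N$. By (23), $|\phi(1)-\nu|_-\lesssim\mathcal R$. The integral in (26) is $O(h^2\omega)$. Hence (25) implies

$$\big|\nabla\ell-\mathcal P[\phi(1+\cdot)]+V_t\big|_-\lesssim\mathcal R.\tag{28}$$

**Comparison with the next step.** Suppose also that $z'=F_t(z)\in\mathcal G_{t-1}$. Let $E'$ and $\psi$ be the analogues of $E$ and $\phi$ at $(t-1,z')$, so that $V_{t-1}(z')=\mathcal P\psi$. All local norms below are taken at $(t,z)$.

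The set $A=E\cap E'$ has mass $1-O(\delta)$ under both posteriors. This follows from (G2), (24) and the fact that the two posteriors agree within a factor 2 on $E$.

Put $\tilde\rho=(1+\rho)\rho_{t-1}$, which equals $\rho+O(h^2)$ by (8). By (9),

$$W'+s\rho_{t-1}\xi'=W+(\rho+s\tilde\rho)\xi+y_s,\qquad y_s=\kappa_tm-s\tilde\rho\nu.$$

For $|s|\le n$, we therefore have, up to negligible errors,

$$\frac{\psi(s)}{1+\rho}+\nu=M_A(\zeta_{\rho+s\tilde\rho,\,y_s}),\qquad\phi(1+s)=M_A(\zeta_{\rho+s\rho,\,0}).$$

Both exponents are at most $1/10$ in modulus on $A$, since $|\nu|\sqrt K\lesssim hB^2$. Moreover,

$$|y_s|_+\lesssim\kappa_t|m|_++nhL|\nu|_-\lesssim n\mathcal R.$$

By (23), the two right-hand sides differ by $O(n\mathcal R)$. Applying (27),

$$\Big|\frac{V_{t-1}(z')}{1+\rho}-\mathcal P[\phi(1+\cdot)]\Big|_-\lesssim\mathcal R.$$

In particular, $|V_{t-1}(z')|_-\lesssim h\omega+\mathcal R$. The matrix $J-(1+\rho)^{-1}I$ commutes with $\Sigma$ and has norm $O(hL)$. Replacing $(1+\rho)^{-1}$ by $J$ thus costs $O(\mathcal R)$. Together with (28), this proves the lemma. ∎

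### B.3 Proof of Lemma 5

**A maximal inequality.** For an integrable $\varphi\ge0$, let $\mathsf S_s\varphi(x)$ be its mean over the sphere of radius $s$ about $x$. With $G\sim\mathcal N(0,I)$, define

$$\mathcal M\varphi=\sup_{R>0}\frac1R\int_0^R\mathsf S_s\varphi\,ds,\qquad\mathcal M^*\varphi(x)=\sup_{v>0}\frac1v\int_0^v\mathbb E\varphi(x+\sqrt sG)\,ds.$$

The Hopf–Dunford–Schwartz theorem, applied to the heat semigroup, states that ${\rm vol}\{\mathcal M^*\varphi>a\}\le Ca^{-1}\int\varphi$ with a universal $C$ (Dunford and Schwartz, 1958, Section VIII.7). In polar coordinates,

$$\int_0^v\mathbb E\varphi(x+\sqrt sG)\,ds=\mathbb E\Big[\frac2{|G|^2}\int_0^{\sqrt v|G|}s\,\mathsf S_s\varphi(x)\,ds\Big].$$

The event $d/4\le|G|^2\le4d$ has probability bounded below uniformly in $d$. Taking $v=4R^2/d$ gives $\int_0^Rs\,\mathsf S_s\varphi\,ds\lesssim R^2\mathcal M^*\varphi$. Summing over dyadic radii gives $\mathcal M\varphi\lesssim\mathcal M^*\varphi$. So $\mathcal M$ obeys the same weak-type bound.

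**The set $\mathcal D$.** Let $j(x)=\lfloor\log f_t(x)\rfloor$ and $\varphi_j=\|\nabla u\|\,1\{\log f_t\ge j-2\}$. Define

$$\mathcal D=\Big\{x:\ |m(x)|\le H,\quad|u(x)|\le\frac1{40H},\quad\mathcal M\varphi_{j(x)}(x)\le\frac1{20\sqrt d}\Big\}.$$

The third condition fails on a set whose $f_t$-measure is at most a constant times

$$\sqrt d\sum_je^j\int\varphi_j\lesssim\sqrt d\int\|\nabla u\|f_t.$$

Markov's inequality handles the second condition.

Suppose that $x,y\in\mathcal D$ satisfy $|u(x)-u(y)|\ge a:=|x-y|>0$. Then $a\le1/(20H)$, and $R:=4\sqrt d\,a\le1/5$. Let

$$U_x=\{x+b:\ |b|\le R,\ |m(x)^\top b|\le1\},$$

and define $U_y$ in the same way.

The set $U_x$ is star-shaped about $x$. Since $\nabla^2\log f_t\succeq-I$, we have $\log f_t\ge j(x)-2$ on it. Integrating along rays shows that the mean of $|u-u(x)|1_{U_x}$ over the ball of radius $R$ about $x$ is at most $R\,\mathcal M\varphi_{j(x)}(x)\le a/5$. The same holds at $y$.

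By Chebyshev's inequality, each of $U_x,U_y$ omits at most a fraction $H^2R^2/d\le1/25$ of its ball. Each ball has at most a fraction $\sqrt d\,a/R=1/4$ outside the other. Hence $U_x\cap U_y$ has at least half the volume of either ball. Averaging the triangle inequality over this intersection gives $|u(x)-u(y)|\le4a/5$, a contradiction. ∎
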